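# Decoupling Privacy from Global Sensitivity under Population Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation has a dimension-free noise level when every record contributes a strongly convex loss. We ask what survives when only the population is curved. Our setting is bounded estimating equations, which include ridge-regularized ERM with nonconvex, nonsmooth Lipschitz losses. Let $r$ be the target error. We first show that, for $n\gtrsim r^{-3}$ and contamination of order $r$, the smallest possible global sensitivity is $\Theta(1/(n\sqrt r))$, in the worst case over equations and dimensions. Without contamination it is still $\Omega(1/(nr^{1/3}))$. The hard instances are two-step equations, not gradients of a single loss. We then show that privacy need not pay this price. Once $n\varepsilon\gtrsim r^{-4}\log^2(2.5/\delta)$, a randomized estimator with error $r$ becomes $(\varepsilon,\delta)$-differentially private after adding Gaussian noise of scale $\widetilde O(1/(n\varepsilon))$, in every dimension. Up to logarithms, this is the noise level of the strongly convex case.

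## 1. Introduction

A ridge penalty makes an estimator insensitive to individual records, and so makes it easy to release under differential privacy (DP). It also introduces bias. Wang & Banerjee (2026) propose to separate these effects by adding curvature only to datasets that lack it. Their extension to empirical risk minimization (ERM) is motivated by losses that are curved on average, although single observations may be flat or nonconvex. This paper asks how far such a program can go.

**Differential privacy and sensitivity.** Two datasets of size $n$ are neighbors if one record is replaced. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(Z)\in E)\le e^\varepsilon\Pr(\mathcal M(Z')\in E)+\delta$ for all neighbors and events. The global sensitivity of a deterministic estimator $\Psi$ is
$$\Delta_\Psi=\sup_{Z\sim Z'}\|\Psi(Z)-\Psi(Z')\|.$$
*Output perturbation* releases $\Psi(Z)+\sigma\zeta$ with $\zeta\sim\mathcal N(0,I_p)$. For $\varepsilon\le1$, the scale $\sigma=\Delta_\Psi\sqrt{2\log(1.25/\delta)}/\varepsilon$ suffices (Dwork & Roth, 2014).

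**Population curvature.** Let $\Theta\subset\mathbb R^p$ be closed and convex, and let $\psi(\theta;z)\in\mathbb R^p$ be measurable with $\|\psi\|\le L$. Call a distribution $P_0$ *curved*, with root $\theta^*\in\Theta$, if
$$\langle \mathbb E_{P_0}\psi(\theta;z),\,\theta-\theta^*\rangle\ge c\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.\tag{1}$$
For ridge-regularized ERM, $\psi=\nabla f+\alpha\theta$, and (1) holds if the regularized population risk is $c$-strongly convex. The ridge level $\alpha$ may be zero. We assume neither monotonicity nor continuity of $\psi(\cdot;z)$.

We rescale so that $L=c=1$, which measures errors, sensitivities and noise in units of $L/c$. Then (1) forces $\Theta$ to have diameter at most 2.

**Risk metric.** An estimator is *$(r,\eta)$-accurate* if
$$\mathbb E_{Z\sim P^n}\|\Psi(Z)-\theta^*\|^2\le r^2$$
whenever $P$ is within total variation distance $\eta$ of a curved $P_0$ with root $\theta^*$. The case $\eta=0$ is the uncontaminated model. Like Wang & Banerjee, we evaluate the release in a weighted norm $\|v\|_\Sigma^2=v^\top\Sigma v$. For $0\preceq\Sigma\preceq I$,
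$$\mathbb E\|\Psi+\sigma\zeta-\theta^*\|_\Sigma^2\le r^2+\underbrace{\sigma^2\operatorname{tr}\Sigma}_{\text{DP variance}}.\tag{2}$$
If every record is strongly convex, ERM has sensitivity $O(1/n)$, so the ambient dimension $p$ plays no role in (2). We ask whether (1) alone gives the same DP variance.

**Our contributions.** The answer is yes for general mechanisms and no for output perturbation.

- For $n\gtrsim r^{-3}$ and $\eta\lesssim r$, there is an $(r,\eta)$-accurate estimator with sensitivity $O(1/(n\sqrt r))$ (Theorem 3.3).
- For some estimating equations, every $(r,\eta)$-accurate estimator with $\eta\le r$ has sensitivity $\Omega(\max\{\sqrt\eta/r,\ r^{-1/3}\}/n)$ (Theorem 4.1). The two bounds match up to constants when $\eta\asymp r$.
- For $n\varepsilon\gtrsim r^{-4}\log^2(2.5/\delta)$ and $\eta\lesssim r$, a randomized $(r,\eta)$-accurate estimator is private with $\sigma=\widetilde O(1/(n\varepsilon))$ (Theorem 5.1).

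Both upper bounds cover ERM, and their sensitivity and privacy guarantees hold on all datasets. The lower bound uses two-step equations in very large dimension; we do not prove it for gradients of a single loss. We make no claims about running time.

### 1.1. Related Work

The $O(1/n)$ sensitivity of strongly convex ERM is classical (Bousquet & Elisseeff, 2002; Chaudhuri et al., 2011). Wang (2018) and Wang & Banerjee (2026) adapt the regularization to the observed curvature. For general losses, the latter floor the average of the per-record smallest Hessian eigenvalues. That average is zero for convex generalized linear losses when $p\ge2$, and the resulting sensitivity depends on per-record Hessian bounds. Stability results for nonconvex losses use smoothness or conditions on the empirical objective (Hardt et al., 2016; Charles & Papailiopoulos, 2018).

Noisy gradient methods can be private without convexity (Bassily et al., 2014; Zhang et al., 2022; Choquette-Choo et al., 2024). They evaluate gradients at points perturbed in all $p$ coordinates, and their general guarantees depend on $p$. Reductions from robustness to privacy pay linearly in the output dimension (Hopkins et al., 2023; Asi et al., 2023).

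The best dimension-free baseline we know under (1) is subsample-and-aggregate (Nissim et al., 2007). It runs stochastic approximation on blocks of order $r^{-2}$ records and combines the results with an adaptive aggregator (Tsfadia et al., 2022). The table compares the methods, omitting logarithms and sample-size conditions.

| Method | Noise scale $\sigma$ | Leading sample size in (2) |
|---|---|---|
| Subsample-and-aggregate | $1/(n\varepsilon r)$ | $\sqrt{\operatorname{tr}\Sigma}/(\varepsilon r^2)$ |
| Optimal output perturbation, $\eta\asymp r$ | $1/(n\varepsilon\sqrt r)$ | $\sqrt{\operatorname{tr}\Sigma}/(\varepsilon r^{3/2})$ |
| Algorithm 2 | $1/(n\varepsilon)$ | $\sqrt{\operatorname{tr}\Sigma}/(\varepsilon r)$ |

Several ingredients come from earlier work. Lemma 3.2 is a weighted form of the average stability of bagging (Soloff et al., 2024). Chaudhuri et al. (2024) downweight influential records in private U-statistics, and Feldman & Zrnic (2021) track individual privacy budgets. Our dyadic decomposition follows multilevel estimators such as that of Asi et al. (2021). Algorithm 1 combines the Steiner-point formula with an optimization over subsets related to the monotonization of Linder et al. (2025).

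The lower bound uses Markov type (Ball, 1992; Linial et al., 2002) and mod-2 homology covers (Arzhantseva et al., 2012). Its target function is modeled on the non-extension example of Johnson & Lindenstrauss (1984).

**Roadmap.** Section 2 explains the two exponents informally. Section 3 constructs the stable estimator, and Section 4 gives the lower bound. Section 5 presents the private mechanism and compares the two approaches. All proofs are in Appendix A.

## 2. An Appetizer: Deleting versus Downweighting

This section is motivation and is not used in the proofs.

Stochastic approximation reaches error $r$ under (1) after about $r^{-2}$ steps. Average its output over the choice of records, and let $a_i/n$ be the effect of deleting record $i$. Bagging keeps the mean of $a_i^2$ bounded. Global sensitivity, however, depends on the largest $a_i$.

One remedy is to delete every record with $a_i>K$. This removes a fraction $K^{-2}$ of the data and can bias the root by $K^{-2}$. Accuracy then requires $K\approx r^{-1/2}$.

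Another remedy is to sample record $i$ at a reduced rate $w_i$ and multiply its contribution by $1/w_i$. This adds variance but no bias, and suggests that $K\approx1$ is possible. The difficulty is that the weights depend on the data, so changing one record changes the weights of the others.

Theorem 4.1 shows that no deterministic rule overcomes this difficulty in general. Privacy asks for less: the other records' weights need only have similar *distributions* on neighboring datasets.

## 3. A Globally Stable Estimator

Throughout, $n\ge2$ and $C$ denotes an absolute constant that may change from line to line.

### 3.1. Weighted Stochastic Approximation

Fix $\theta_1\in\Theta$. A *schedule* is an array $\omega\in[0,\infty)^{m\times n}$. It defines the iterates
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac2{t+1}\sum_{i=1}^n\omega_{ti}\,\psi(\theta_t;z_i)\Big),\qquad t=1,\dots,m.$$
For $w\in[0,1]^n$, let $Q_w$ make the entries independent, with $\omega_{ti}=1/w_i$ with probability $w_i/n$ and $\omega_{ti}=0$ otherwise. Write $\mathbb E_w$ for expectation under $Q_w$ with the data fixed. Let $w^{-i}$ be $w$ with entry $i$ set to zero, and put
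$$W(w)=1+\frac1n\sum_{i:w_i>0}\frac1{w_i},\qquad d(w)=\#\{i:w_i=0\}.$$

The first lemma allows the weights to be chosen after seeing the data.

**Lemma 3.1.** *Fix $m$ and a finitely supported law $Q^\circ$ on schedules. Let $Z\sim P^n$, with $P$ within distance $\eta$ of a curved $P_0$. There is $M=M(Z)\ge1$ with $\mathbb EM\le3$ such that, simultaneously for all $w$,*
$$\mathbb E_w\|\theta_{m+1}-\theta^*\|^2\le C\Big(\frac{W(w)}m+\eta^2+\frac{d(w)^2+m^2}{n^2}+\frac{\mathrm{KL}(Q_w\|Q^\circ)+\log M}n\Big).$$

The second holds on every dataset.

**Lemma 3.2.** *If $m\le n/2$, every vector-valued function $Y$ of the schedule satisfies*
$$\sum_{i:w_i>0}\frac1{w_i}\big\|\mathbb E_wY-\mathbb E_{w^{-i}}Y\big\|^2\le\frac{2m}n\,\mathbb E_w\|Y\|^2.$$

### 3.2. The Estimator

We stabilize each linear functional separately and then average over directions.

---

**Algorithm 1** Globally stable estimator

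**Require:** Data $Z$ and a scale $r\le1/2$ that is a power of $1/2$.

1. For $B\subseteq[n]$, let $s(B)$ be the smallest element of $\{r,2r,4r,\dots,1\}$ that is at least $1-|B|/n$.
2. Set $\varphi(B)=\mathbb E_{\mathbf 1_B}\theta_{m+1}$ with $m=s(B)^{-2}$.
3. For $u\in\mathbb R^p$, set
$$G_Z(u)=\max_{A\subseteq[n]}\ \min_{B\subseteq A}\Big\{\langle u,\varphi(B)\rangle+\frac{|A\setminus B|-(n-|A|)}{n\sqrt r}\Big\}.$$
4. Return $\Psi(Z)=\mathbb E[u\,G_Z(u)]$, where $u\sim\mathcal N(0,I_p)$.

---

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $r\le1/2$, $\eta\le r/C_0$ and $n\ge C_0r^{-3}$. Algorithm 1, run at a suitable scale of order $r$, is $(r,\eta)$-accurate and satisfies*
$$\Delta_\Psi\le\frac{C_0}{n\sqrt r}.$$

## 4. The Optimal Global Sensitivity

The next result applies to every deterministic estimator, and hence to every way of imposing a curvature floor.

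**Theorem 4.1.** *There are absolute constants $c_0,r_0>0$ with the following property. Let $0\le\eta\le r\le r_0$ with $r>0$, and let $k\ge2r^{-4/3}$ be an integer. There are a finite-dimensional estimating function $\psi$, with $\|\psi\|\le1$, and a rank-$k$ coordinate projection $\Sigma$ such that, for every $n$, every $(r,\eta)$-accurate deterministic estimator satisfies*
$$\Delta_\Psi\ge\frac{c_0}n\max\Big\{\frac{\sqrt\eta}r,\ r^{-1/3}\Big\}.$$
*This holds even if accuracy is required only in $\|\cdot\|_\Sigma$.*

At $\eta=r/C_0$ this matches Theorem 3.3. For $\eta=0$, the bounds leave the exponent of $1/r$ between $1/3$ and $1/2$.

The instance is a two-step problem. The first step estimates a mean $x$, and the second estimates the mean of a bounded function of $(x,z)$. For the curved distributions used in the proof, the population equation is Lipschitz and strongly monotone, with absolute constants.

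## 5. Privacy beyond Global Sensitivity

Let $m=2^J$ with $J\ge1$. Put $\theta^{(0)}=\theta_1$, and let $\theta^{(q)}$ be the iterate after $2^q$ steps for $1\le q\le J$. Let $Y_q$ be the projection of $\theta^{(q)}-\theta^{(q-1)}$ onto the centered ball of radius $\rho_q=J\sqrt m\,2^{-q}$. Define
$$\Gamma(w)=\theta_1+\sum_{q=1}^J\mathbb E_wY_q,\qquad a_i(w)=\frac nJ\|\Gamma(w)-\Gamma(w^{-i})\|.$$
Each record keeps a noisy counter of its accumulated influence. Its sampling weight is halved each time the counter gains one unit.

---

**Algorithm 2** Private estimation with noisy influence counters

**Require:** Data $Z$, privacy $(\varepsilon,\delta)$, and $m=2^J$.

1. Keep a uniformly random subset of $\lfloor\varepsilon n/2\rfloor$ records. Below, $n$ denotes its size.
2. Set $\lambda=\log(2.5/\delta)$, $R=3m$ and $\ell^0=0\in\mathbb R^n$.
3. For $t=0,\dots,R-1$ and all $i$, draw independent $\xi_i^t\sim\mathcal N(0,1/(2\lambda R))$ and set
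$$w_i^t=2^{-\min\{J,\max\{0,\lfloor\ell_i^t\rfloor\}\}},\qquad \ell_i^{t+1}=\ell_i^t+\frac{a_i(w^t)}R+\xi_i^t.$$
4. Set $\Psi=\frac1R\sum_{t<R}\Gamma(w^t)$ and $\sigma=4J(J+5)\sqrt\lambda/n$.
5. Return $\tilde\theta=\Psi+\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_p)$.

---

**Theorem 5.1.** *After enlarging $C_0$, the following holds. Let $r\le1/2$, $\eta\le r/C_0$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $n\varepsilon\ge C_0r^{-4}\lambda^2$. For a suitable $m$ of order $r^{-2}$, Algorithm 2 is $(\varepsilon,\delta)$-DP, its center $\Psi$ is $(r,\eta)$-accurate, and*
$$\sigma\le\frac{C_0\log^2(1/r)\sqrt\lambda}{n\varepsilon}.$$
*Consequently, for every $0\preceq\Sigma\preceq I$ and in every dimension,*
$$\mathbb E\|\tilde\theta-\theta^*\|_\Sigma^2\le r^2+\frac{C_0^2\,\lambda\log^4(1/r)\operatorname{tr}\Sigma}{n^2\varepsilon^2}.$$

The mechanism does not use $\Sigma$. Combining the three theorems gives a polynomial separation.

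**Corollary 5.2.** *Let $r$ be sufficiently small, $\eta=r/C_0$, $\varepsilon\le1$ and $\delta\le\varepsilon/4$. Consider reaching $\Sigma$-risk $2r^2$, where $\Sigma$ is a projection of rank $k\ge r^{-6}$. In the worst case over $\psi$ and $\Sigma$, and up to logarithms of $1/r$ and $1/\delta$:*

- *Output perturbation has sample complexity $\sqrt k/(\varepsilon r^{3/2})$.*
- *Algorithm 2 needs at most $\sqrt k/(\varepsilon r)$ samples.*

*If instead $\eta=0$, output perturbation still needs $\Omega(\sqrt k/(\varepsilon r^{4/3}))$ samples.*

For $\delta\ll1/n$, the order $\sqrt k/(\varepsilon r)$ is necessary, up to logarithms, already for a bounded mean in $\mathbb R^k$ (Bassily et al., 2014; 2019). We do not know whether the threshold $r^{-4}$ in Theorem 5.1 is optimal.

# A. Proof of main theorems

We use the following published facts.

- **(F1)** $\mathbb E_QV\le\mathrm{KL}(Q\|Q^\circ)+\log\mathbb E_{Q^\circ}e^V$ (the Donsker–Varadhan inequality).
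- **(F2)** A sum $S$ of at most $n$ independent centered vectors, each of norm at most 2, satisfies $\Pr(\|S\|\ge nx)\le2e^{-nx^2/8}$ (Pinelis, 1994).
- **(F3)** For each $\gamma\ge3$ there is a connected cubic graph of girth at least $\gamma$ with at most $2^{\gamma+1}$ vertices (Erdős & Sachs, 1963).
- **(F4)** Consider adaptively composed Gaussian mechanisms whose sensitivity-to-noise ratios are at most fixed numbers $\mu_t$. If $\sum_t\mu_t^2\le1/(2\log(1.25/\delta'))$, the composition is $(1,\delta')$-DP (Dong et al., 2022; Dwork & Roth, 2014).
- **(F5)** Running a $(1,\delta)$-DP mechanism on a fraction $\gamma$ of the records, sampled without replacement, is $(\log(1+\gamma(e-1)),\gamma\delta)$-DP (Balle et al., 2018).

## A.1. Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Given the earlier rows, the update direction $\sum_i\omega_{ti}\psi(\theta_t;z_i)$ has mean $\frac1n\sum_{w_i>0}\psi(\theta_t;z_i)$ and second moment at most $W=W(w)$. Let $b_t$ be the distance between this mean and $\mathbb E_{P_0}\psi(\theta_t;z)$.

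Put $e_t=\mathbb E_w\|\theta_t-\theta^*\|^2$ and $\gamma_t=2/(t+1)$. Nonexpansiveness of the projection, (1) and $2xy\le x^2+y^2$ give
$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_t\mathbb E_wb_t^2+\gamma_t^2W.$$
Multiply by $t(t+1)$ and sum. With $p_t=2t/(m(m+1))$, which sum to one,
$$e_{m+1}\le\frac{4W}{m+1}+\sum_tp_t\,\mathbb E_wb_t^2.\tag{3}$$

Let $I_t$ be the set of records used before step $t$, and define
$$B_t=\Big\|\frac1n\sum_{i\notin I_t}\big(\psi(\theta_t;z_i)-\mathbb E_P\psi(\theta_t;z)\big)\Big\|.$$
Then $b_t\le2\eta+d(w)/n+2|I_t|/n+B_t$. The number of nonzero schedule entries is a sum of independent indicators with mean at most $m$, so $\mathbb E_w|I_t|^2\le2m^2$.

For a fixed schedule, $\theta_t$ is independent of the records outside $I_t$. Integrating (F2) gives $\mathbb E_Ze^{nB_t^2/16}\le3$. By Jensen's inequality,
$$M=\mathbb E_{Q^\circ}\exp\Big(\frac n{16}\sum_tp_tB_t^2\Big)$$
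has mean at most 3. By (F1), $\mathbb E_w\sum_tp_tB_t^2\le16(\mathrm{KL}(Q_w\|Q^\circ)+\log M)/n$ for every $w$. Substitute these bounds in (3). ∎

*Proof of Lemma 3.2.* Column $i$ is nonzero with probability $\pi_i\le mw_i/n\le1/2$. The variables
$$\chi_i=1-\frac{\mathbf 1\{\text{column }i\text{ is zero}\}}{1-\pi_i}$$
are independent and centered, with variances $\pi_i/(1-\pi_i)\le2mw_i/n$. Moreover $\mathbb E_wY-\mathbb E_{w^{-i}}Y=\mathbb E_w[Y\chi_i]$. Apply Bessel's inequality to each coordinate of $Y$. ∎

## A.2. Proof of Theorem 3.3

We show that Algorithm 1 at scale $r$ has sensitivity at most $2/(n\sqrt r)$, and is $(Cr,r)$-accurate when $n\ge r^{-3}$. Reducing the scale by a constant factor then gives the theorem.

**(i) Sensitivity.** Let $Z,Z'$ differ at $j$. Write $\Lambda=1/(n\sqrt r)$, and let $H_Z(A)$ be the inner minimum in step 3. Restricting that minimum to sets that avoid $j$ gives
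$$H_Z(A)\le H_Z(A\setminus\{j\})+2\Lambda=H_{Z'}(A\setminus\{j\})+2\Lambda.$$
The equality holds because $\varphi(B)$ uses only the records in $B$. By symmetry, $|G_Z(u)-G_{Z'}(u)|\le2\Lambda$ for all $u$. For each unit vector $v$,
$$|\langle v,\Psi(Z)-\Psi(Z')\rangle|\le2\Lambda\,\mathbb E|\langle v,u\rangle|\le2\Lambda.$$

**(ii) A bound for all subsets.** Fix a scale $s$, let $m=s^{-2}$, and write $X=\theta_{m+1}-\theta^*$. If $s(B)=s$, then
$$\mathrm{KL}(Q_{\mathbf 1_B}\|Q_{\mathbf 1})=m(n-|B|)\log\frac1{1-1/n}\le\frac2s.$$
Apply Lemma 3.1 with $Q^\circ=Q_{\mathbf 1}$, and call its random variable $M_s$. Since $\eta\le s$ and $n\ge s^{-3}$,
$$\mathbb E_{\mathbf 1_B}\|X\|^2\le Cs^2(1+s\log M_s).$$

Put $\beta=s^{-3/2}$ and
$$M'_s=\sum_{\pm}\mathbb E_{\mathbf 1}\exp\big(\pm\beta\langle u,X\rangle-\beta^2\|X\|^2/2\big),$$
so that $\mathbb E_uM'_s=2$. For $h(B)=\langle u,\varphi(B)-\theta^*\rangle$, (F1) yields
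$$|h(B)|\le\frac\beta2\,\mathbb E_{\mathbf 1_B}\|X\|^2+\frac{2/s+\log M'_s}\beta.$$

Define $K=C\big(1+\sum_ss\log(M_s+M'_s)\big)\ge1$. For $C$ large enough, every $B\subseteq[n]$ satisfies
$$\|\varphi(B)-\theta^*\|^2\le Ks(B)^2,\qquad|h(B)|\le K\sqrt{s(B)}.\tag{4}$$
Each logarithm in $K$ is nonnegative and has exponential moment at most 5. Since $\sum_ss\le2$, Minkowski's inequality gives $\mathbb E_{Z,u}K^5\le C$.

**(iii) The optimal subsets are large.** Write $x_B=1-|B|/n$ and $\kappa=3K^2r$. From $s(B)\le r+2x_B$, (4) and the arithmetic–geometric mean inequality,
$$\sqrt r\,|h(B)|\le\kappa+x_B/4.\tag{5}$$

Let $(A,B)$ attain the max–min, and put $a=x_A$ and $b=|A\setminus B|/n$. After subtracting $\langle u,\theta^*\rangle$ and multiplying by $\sqrt r$, its value is $\sqrt r\,h(B)+b-a$.

By (5), the inner minimum at $[n]$ is at least $-\kappa$, while the inner minimum at $A$ is at most $\kappa-3a/4$. Hence $a\le8\kappa/3$. Comparing $B$ with the candidate $A$ in the inner minimum gives $b\le2\kappa+a/2+b/4$. Therefore $a+b\le8\kappa$ and $s(B)\le49K^2r$.

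The function $G_Z$ is Lipschitz and piecewise affine, with gradient $\varphi(B)$ for almost every $u$. Gaussian integration by parts gives $\Psi=\mathbb E_u\varphi(B)$. By Jensen's inequality and (4),
$$\mathbb E\|\Psi-\theta^*\|^2\le49^2r^2\,\mathbb EK^5\le Cr^2.\qquad∎$$

## A.3. Proof of Theorem 4.1

We build an instance with $L=6$ and $c=1/2$. Dividing $\theta$ by 12 and $\psi$ by 6 normalizes it, so the permitted error before normalization is $12r$. With $2/0=\infty$, set
$$T=\big\lceil\min\{2/\eta,\ r^{-4/3}\}\big\rceil,\quad D=\Big\lfloor\frac1{(3072r)^2T}\Big\rfloor,\quad N=DT,\quad\rho=\frac1{32\sqrt N}.$$
For small $r_0$ we have $3\le T\le k$, $D\ge1$, $N\asymp r^{-2}$ and $\rho\ge96r$. Choose an integer $g\ge\max\{N,4\}$ so large that
$$3(l+1)e^{-l/(3N)}\le2/T\qquad\text{for all }l>3g.\tag{6}$$

**(i) The graph.** By (F3), there is a cubic graph $G_0$ with girth greater than $6g$ and at most $2^{6g+2}$ vertices. Call its edge set $E$. It has at most $2^{7g+3}$ paths with $g$ edges.

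Color the edges independently and uniformly with $N$ colors. A union bound over paths and color sets shows that some $g$-edge path uses at most $N/512$ colors with probability at most $2^{7g+3}2^N2^{-9g}<1$. Fix a coloring with no such path, and call its classes $E_1,\dots,E_N$.

Consider pairs $v=(o_v,S_v)$ consisting of a vertex and a set of edges. A move crosses an edge $e$ at $o_v$ and replaces $S_v$ by $S_v\triangle\{e\}$. Let $V$ be the finite cubic graph of pairs reachable from a fixed $(o,\emptyset)$.

For $u,v\in V$, the odd-degree vertices of $S_u\triangle S_v$ form the set $\{o_u\}\triangle\{o_v\}$. A forest with at most two odd-degree vertices is a path, possibly empty. Thus
$$\text{if }S_u\triangle S_v\text{ is acyclic, it is a path from }o_u\text{ to }o_v.\tag{7}$$

**(ii) The roots.** Take orthonormal vectors $\mathbf e_{i,S}$, for $i\le N$ and $S\subseteq E_i$, and set
$$x_v=\frac1N\sum_{i=1}^N\mathbf e_{i,S_v\cap E_i}.$$
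Then $\|x_u-x_v\|^2$ equals $2/N^2$ times the number of colors in $S_u\triangle S_v$. If $\|x_u-x_v\|\le2\rho$, that number is at most $N/512$. The set then contains no $g$-edge path, and hence no cycle. By (7),
$$\|x_u-x_v\|\le2\rho\ \Longrightarrow\ S_u\triangle S_v\text{ is a path with fewer than }g\text{ edges}.\tag{8}$$

For a second coloring $E'_1,\dots,E'_T$, let $y_v\in\mathbb R^k$ have coordinates $\rho T^{-1/2}(-1)^{|S_v\cap E'_j|}$ for $j\le T$, followed by zeros. Thus $\|y_v\|=\rho$.

Let $v_0,\dots,v_T$ be a stationary simple random walk on $V$. Since $T\le g$, the size $d=|S_{v_0}\triangle S_{v_T}|$ is distributed as the distance traveled by a walk on the cubic tree. Hence $\mathbb Ed\ge T/3$. For a uniformly random second coloring, concavity in $d$ gives
$$\mathbb E\|y_{v_T}-y_{v_0}\|^2=2\rho^2\,\mathbb E\big[1-(1-2/T)^d\big]\ge2\rho^2(1-e^{-2})\frac{\mathbb Ed}T.$$
We can therefore fix a second coloring for which
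$$\mathbb E\|y_{v_T}-y_{v_0}\|^2\ge\rho^2/2.\tag{9}$$

Define
$$b_v(x)=\big(1-\|x-x_v\|/\rho\big)_+\,y_v,$$
which is 1-Lipschitz in $x$. If $v,v'$ are at graph distance at most $D$, then
$$\|b_v(x)-b_{v'}(x)\|\le\|x_v-x_{v'}\|+\|y_v-y_{v'}\|\le\frac{\sqrt{2D}}N+2\rho\sqrt{\frac DT}\le\frac2T.\tag{10}$$

**(iii) The records.** Draw $i$ uniformly from $[N]$, and independently let $F\subseteq E$ contain each edge independently with probability $1/N$. Let $P_v$ be the law of
$$z=(i,\ S_v\cap E_i,\ F,\ S_v\cap F).$$
Using the same $(i,F)$ shows that $\mathrm{TV}(P_v,P_{v'})\le2/N$ for adjacent $v,v'$. The unit vector $\mathbf e(z)=\mathbf e_{i,S_v\cap E_i}$ has mean $x_v$.

We claim that there is one function $\phi(x,z)$, with $\|\phi\|\le3$, such that
$$\|\mathbb E_{P_v}\phi(x,z)-b_v(x)\|\le2/T\qquad\text{for all }x\text{ and }v.\tag{11}$$

Fix $x$. Let $u$ minimize $\|x-x_u\|$, breaking ties in a fixed order. If $b_v(x)\ne0$, then $\|x_u-x_v\|\le2\rho$, so (8) applies.

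Call a path in $G_0$ *rooted* if it starts at $o_u$ and has at most $3g$ edges. By the girth condition, a nonempty rooted path is determined by its last edge. For a rooted path $\pi$ with $d$ edges, let $\pi_l$ be its prefix of length $l$, read as empty when $l\le0$. Let $u\pi$ be the element of $V$ reached from $u$ along $\pi$. Put
$$h(\pi)=\frac1D\sum_{l=0}^{D-1}b_{u\pi_{d-l}}(x),\qquad H(\pi)=h(\pi_{d-1})+N\big(h(\pi)-h(\pi_{d-1})\big).$$
By (10) and telescoping,
$$\|h(\pi)-b_{u\pi}(x)\|\le\frac2T,\qquad\|h(\pi)-h(\pi_{d-1})\|\le\frac2{DT}=\frac2N.$$
Hence $\|H\|\le\rho+2\le3$. By (8) and $D\le g$, we have $H(\pi)=0$ whenever $d\ge2g$.

The pair $(x,z)$ determines the set $(S_u\triangle S_v)\cap F$. If this set lies in a rooted path, let $\phi(x,z)$ be the value of $H$ at the shortest such path. Otherwise let $\phi(x,z)=0$. To verify (11), put $l=|S_u\triangle S_v|$.

*Case $l\le3g$.* By (7), $v=u\pi$ for a rooted path $\pi$ with $l$ edges. Write $\mu(\pi)$ for the mean of $\phi(x,z)$ under $P_{u\pi}$. Conditioning on whether the last edge lies in $F$ gives
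$$\mu(\pi)=\tfrac1NH(\pi)+\big(1-\tfrac1N\big)\mu(\pi_{l-1}),\qquad\mu(\emptyset)=h(\emptyset).$$
By induction $\mu(\pi)=h(\pi)$, which proves (11).

*Case $l>3g$.* Here $b_v(x)=0$. If $\phi(x,z)\ne0$, the selected path has fewer than $2g$ edges, and it is empty or ends with an edge of $S_u\triangle S_v$. There are at most $l+1$ such paths. Selecting any one requires at least $l-2g\ge l/3$ specified edges to avoid $F$. Thus (6) proves (11).

**(iv) The equation.** Let $\Theta$ be the unit ball of pairs $(x,y)$, and write $\bar\phi_v(x)=\mathbb E_{P_v}\phi(x,z)$. Add one new record $\star_v$ for each $v$, and define
$$\psi(x,y;z)=\big(x-\mathbf e(z),\ y-\phi(x,z)\big),$$
$$\psi(x,y;\star_v)=\Big(x-x_v,\ y-\bar\phi_v(x)-\tfrac T2\big(b_v(x)-\bar\phi_v(x)\big)\Big).$$
By (11), $\|\psi\|\le6$.

Under $P_v^0=(1-\frac2T)P_v+\frac2T\delta_{\star_v}$, the mean of $\psi$ is exactly $(x-x_v,\ y-b_v(x))$. Since $b_v$ is 1-Lipschitz, this map is $\frac12$-strongly monotone. Its root is $(x_v,y_v)\in\Theta$, so $P_v^0$ is curved. Let $\Sigma$ project onto $y$.

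**(v) The sensitivity bound.** Let $\bar y(v)$ be the mean of the $y$-block of $\Psi$ under $P_v^n$. Coupling the records shows that changing the sampling law by $\tau$ in total variation moves the mean of $\Psi$ by at most $n\tau\Delta_\Psi$. In particular, $\bar y$ changes by at most $2n\Delta_\Psi/N$ along an edge of $V$.

Put $\kappa=(2/T-\eta)_+$. The law $(1-\kappa)P_v+\kappa\delta_{\star_v}$ is within $\eta$ of $P_v^0$ and within $\kappa$ of $P_v$. Accuracy therefore gives
$$\|\bar y(v)-y_v\|\le12r+n\kappa\Delta_\Psi.$$

The transition matrix of the walk is symmetric, and $1-\nu^T\le T(1-\nu)$ for $\nu\in[-1,1]$. Expanding in eigenvectors,
$$\mathbb E\|\bar y(v_T)-\bar y(v_0)\|^2\le T\,\mathbb E\|\bar y(v_1)-\bar y(v_0)\|^2\le T(2n\Delta_\Psi/N)^2.$$
With (9), the triangle inequality in $L^2$ yields
$$\rho/\sqrt2\le24r+2n\Delta_\Psi\big(\kappa+\sqrt T/N\big).$$

Either $\kappa=0$, or $T\ge r^{-4/3}$ and $\kappa\le2/T\le2r^2\sqrt T$. Since $\rho\ge96r$ and $N\asymp r^{-2}$, we obtain $n\Delta_\Psi\ge1/(Cr\sqrt T)$. The definition of $T$ gives the claim. ∎

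## A.4. Proof of Theorem 5.1

The subsample in step 1 is again i.i.d. By (F5), it suffices to show that steps 2–5 are $(1,\delta)$-DP and have a $(C/\sqrt m,\,1/\sqrt m)$-accurate center, whenever their sample size satisfies
$$n\ge3200\,m^2\lambda^2.\tag{12}$$
Taking $m$ to be a large constant multiple of $r^{-2}$, rounded up to a power of two, then proves the theorem.

**(i) Two bounds valid on every dataset.** Fix $j$. Let $Y'_q$ be the average of $Y_q$ over column $j$ under $Q_w$, minus its value when that column is zero. This is a function of the other columns. Since $Y_q$ uses only $2^q$ rows,
$$\|Y'_q\|\le2\rho_q\cdot\frac{2^qw_j}n=\frac{2J\sqrt m\,w_j}n.$$
Summing over $q$ and using $2J\le3\sqrt m$ gives
$$a_j(w)\le2J\sqrt m\,w_j\le3mw_j.\tag{13}$$

For $i\ne j$, the triangle inequality gives
$$|a_i(w)-a_i(w^{-j})|\le\frac nJ\sum_q\|\mathbb E_wY'_q-\mathbb E_{w^{-i}}Y'_q\|.$$
Apply Lemma 3.2 to each $Y'_q$, and then Minkowski's inequality:
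$$\Big(\sum_{i\ne j}|a_i(w)-a_i(w^{-j})|^2\Big)^{1/2}\le\frac nJ\sum_{q=1}^J\sqrt{\frac{2^{q+1}}n}\cdot\frac{2J\sqrt m}n\le\frac{10m}{\sqrt n}.\tag{14}$$

**(ii) Privacy.** Let $Z,Z'$ differ at $j$. By the exponential maximal inequality, all partial sums of $(\xi_j^t)_t$ are at least $-1$, except with probability $e^{-\lambda}\le\delta/2$. Condition on a sequence with this property.

Consider the mechanism that releases the other counters $(\ell_i^t)_{i\ne j}$ after each round, and then $\tilde\theta$. For any released history and either dataset, the remaining counter $\ell_j^t$ is determined.

We first bound the total influence of record $j$. By (13), each increment of $A_t=\sum_{t'<t}a_j(w^{t'})/R$ is at most 1. Once $A_t\ge J+1$, we have $\ell_j^t\ge J$ and $w_j^t=1/m$, so all later increments are at most $3/R$. Thus, for every history,
$$\frac1R\sum_{t<R}a_j(w^t)\le J+5.\tag{15}$$

The quantities $a_i(w^{-j})$ and $\Gamma(w^{-j})$ depend on neither $z_j$ nor $w_j$. Given the history, they are therefore the same under $Z$ and $Z'$. By (14), each round is a Gaussian mechanism whose two means differ by at most $20m/(R\sqrt n)$. By (15), the two values of $\Psi$ differ by at most $2J(J+5)/n$.

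By (12), the squared sensitivity-to-noise ratios sum to at most
$$R\cdot\frac{400m^2}{R^2n}\cdot2\lambda R+\frac{4J^2(J+5)^2}{n^2\sigma^2}=\frac{800m^2\lambda}n+\frac1{4\lambda}\le\frac1{2\lambda}.$$
By (F4), the conditional laws satisfy the $(1,\delta/2)$-DP inequalities. Averaging over $\xi_j$ and adding the exceptional probability proves $(1,\delta)$-DP.

**(iii) Accuracy for given weights.** Let $Q^\circ$ have independent entries, equal to $2^l$ with probability $2^{-l}/(2n)$ for $l=0,\dots,J$, and zero otherwise. For $w\in\{1,\frac12,\dots,2^{-J}\}^n$, each entry contributes at most
$$\frac{\log2}n+\log\frac1{1-1/n}\le\frac3n$$
to $\mathrm{KL}(Q_w\|Q^\circ)$.

Apply Lemma 3.1 with $2^q$ rows for each $q=1,\dots,J$. Except with probability $3Je^{-m}$, all the resulting variables $M$ are at most $e^m$. Since $\|\Psi-\theta^*\|\le2J+2$ always, the exceptional datasets contribute at most $C/m$ to the risk.

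Fix a dataset outside this exceptional set. By (12) and $\eta^2\le1/m$, all such $w$ satisfy
$$\mathbb E_w\|\theta^{(q)}-\theta^*\|^2\le CW(w)2^{-q},\qquad0\le q\le J.$$
Projection onto the ball of radius $\rho_q$ moves a vector $v$ by at most $\|v\|^2/\rho_q$. Telescoping gives
$$\|\Gamma(w)-\theta^*\|\le\sqrt{\frac{CW(w)}m}+\sum_{q=1}^J\frac{CW(w)2^{-q}}{\rho_q}\le\frac{CW(w)}{\sqrt m}.\tag{16}$$

Also $\mathbb E_w\|Y_q\|^2\le CW(w)2^{-q}$. Lemma 3.2 and Minkowski's inequality give $\frac1n\sum_ia_i(w)^2/w_i\le CW(w)$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\frac{a_i(w)}{w_i}\le CW(w).\tag{17}$$

**(iv) The variance stays bounded.** Define $U_t=1+\frac1n\sum_i2^{\ell_i^t}$, so that $U_0=2$ and $W(w^t)\le2U_t$. If $\ell_i^t<J$, then $2^{\ell_i^t}\le2/w_i^t$. Otherwise $a_i(w^t)\le3$, by (13). Hence (17) implies
$$\frac1n\sum_i2^{\ell_i^t}a_i(w^t)\le CU_t.$$

We have $a_i(w^t)/R\le1$, and $2^x\le1+x$ on $[0,1]$. Each $2^{\xi_i^t}$ has $L^2$ norm at most $e^{1/R}$. Minkowski's inequality, conditional on the past, gives
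$$\big(\mathbb E[U_{t+1}^2\mid\ell^t]\big)^{1/2}\le e^{1/R}(1+C/R)\,U_t.$$
Iterating for at most $R$ rounds shows that $\mathbb EU_t^2\le C$. By (16) and Jensen's inequality, $\mathbb E\|\Psi-\theta^*\|^2\le C/m$. The bound on the $\Sigma$-risk follows from (2). ∎

## A.5. Proof of Corollary 5.2

The upper bounds follow from (2) and Theorems 3.3 and 5.1. Since $\sqrt k\ge r^{-3}$, the sample-size conditions of those theorems are absorbed up to logarithms.

For the lower bounds, suppose that $\Psi$ is deterministic and $\Psi+\sigma\zeta$ is $(\varepsilon,\delta)$-DP. Its laws on neighboring datasets have total variation distance at most
$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac{3\varepsilon}4.$$
These laws are Gaussian with covariance $\sigma^2I$, so $\Delta_\Psi\le C\varepsilon\sigma$.

The $\Sigma$-risk equals $\mathbb E\|\Psi-\theta^*\|_\Sigma^2+k\sigma^2$. If it is at most $2r^2$, then $\sigma\le r\sqrt{2/k}$ and $\Psi$ is $(\sqrt2r,\eta)$-accurate in $\|\cdot\|_\Sigma$. Theorem 4.1, applied with error $\sqrt2r$, now gives an instance on which
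$$n\ge\frac{\sqrt k}{C\varepsilon r}\max\Big\{\frac{\sqrt\eta}r,\ r^{-1/3}\Big\}.$$
Take $\eta=r/C_0$ or $\eta=0$. ∎
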